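\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Cubic Verification Method for Interval Generalized Sylvester Matrix Equations with an Arbitrary Nonsingular Midpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dehghani-Madiseh and Hlad\'{\i}k gave a method of cost $O(m^3+n^3)$ for enclosing the united solution set of ${\bf A}X{\bf B}+{\bf C}X{\bf D}={\bf F}$, with $X$ of size $m\times n$. It assumes that the midpoints of ${\bf A},{\bf C}$, and those of ${\bf B},{\bf D}$, are simultaneously diagonalizable. We give a deterministic method with the same operation count, in exact arithmetic, which applies whenever the midpoint operator is nonsingular. It comes with guarantees that involve no eigenvector condition numbers. Let $N=\max\{m,n\}$. The verification succeeds if the relative perturbation of the midpoint operator is at most $1/(12N^2)$. In that case, if the radius matrices have rank at most one, the radius of the enclosure is within a factor $O(N^2)$ of the best possible in the Frobenius norm. For arbitrary radii that pass the test, any one prescribed entry of the solution is enclosed at cubic cost with an excess of second order in the radii. The main tool is an exact representation of the inverse of any nonsingular generalized Sylvester operator by one Hadamard product of less than twice the original order.
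\end{abstract}

\begin{quote}\textbf{Keywords:}
Interval arithmetic; Generalized Sylvester matrix equation; Verified computation; Hadamard product; Overestimation.
\end{quote}

\section{Introduction}\label{sec1}
Take a convection--diffusion problem with separable coefficients on a rectangle. Tensor product finite elements turn it into the equation $K_1XM_2^{\top}+M_1XK_2^{\top}=F$, where $K_i$ and $M_i$ are one-dimensional stiffness and mass matrices. This is an instance of the generalized Sylvester matrix equation
\[
AXB+CXD=F,
\]
with $A,C$ of order $m$ and $B,D$ of order $n$; see \cite{Sim} for further applications. Stiffness and mass matrices need not commute, and convection can make their eigenvectors very ill-conditioned even when the equation is well-conditioned. If the coefficients are known only within tolerances, we arrive at the interval equation
\begin{equation}\label{eq:int}
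{\bf A}X{\bf B}+{\bf C}X{\bf D}={\bf F},
\end{equation}
and the task is to enclose the solutions of all its instances.

One may apply Krawczyk's method (see \cite{Rum}) to the linear system
\begin{equation}\label{eq:kron}
{\bf Q}\vect(X)=\vect({\bf F}),\qquad {\bf Q}={\bf B}^{\top}\otimes{\bf A}+{\bf D}^{\top}\otimes{\bf C},
\end{equation}
but this takes $O(m^3n^3)$ operations. Cubic methods have been built on spectral decompositions. Frommer and Hashemi \cite{FH} verified solutions of Sylvester equations in this way, Hashemi and Dehghan \cite{HD} treated the interval Lyapunov equation, and Miyajima \cite{Miy} treated generalized Sylvester equations with point data. The closest work to ours is that of Dehghani-Madiseh and Hlad\'{\i}k \cite[Theorems 2.4 and 2.5]{DH}, who later also studied parametric equations \cite{DH2}. They enclose the solution set of (\ref{eq:int}) with $O(m^3+n^3)$ operations when the midpoints of ${\bf A},{\bf C}$ are simultaneously diagonalizable, the same holds for ${\bf B},{\bf D}$, and an inclusion test is passed.

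Transforming interval data to an eigenvector basis magnifies the radii. The test of \cite{DH} can therefore fail on a well-conditioned equation with radii that are exponentially small in the dimension (Example~\ref{ex1}). The block diagonal variants in \cite{FH,DH} alleviate this, but their cost grows with the block sizes, and they carry no guarantee of success. Banks et al.\ \cite{BGKS} and, deterministically, Colbrook \cite{Col} obtain eigenvector condition numbers polynomial in $n/\delta$ after a perturbation of size $\delta$. These bounds do not ensure success either, since the perturbation has to be added to the radii and is magnified with them. Cubic condition estimators such as those of K{\aa}gstr\"om and Poromaa \cite{KP} bound the norm of the inverse operator from below, whereas verification needs an upper bound.

In this work we keep the cubic cost and drop commutativity and diagonalizability altogether. We assume only that the midpoint operator $L(X)=A^cXB^c+C^cXD^c$ is nonsingular, and the algorithm checks this. Put $N=\max\{m,n\}$, and let $\eta$ be the largest operator norm of $L^{-1}(L'-L)$ over all instances $L'$ of the left-hand side of (\ref{eq:int}). We prove the following.
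\begin{itemize}
\item A test of cost $O(m^3+n^3)$, when passed, proves that all instances are uniquely solvable and yields an interval enclosure (Theorems~\ref{thm:enc} and \ref{thm:cost}).
\item The test is passed whenever $\eta\le 1/(12N^2)$ (Theorem~\ref{thm:succ}).
\item Under this condition, if the radius matrices have rank at most one, as for uniform tolerances, the Frobenius norm of the computed radius is at most $60N^2$ times that of any enclosure. Theorem~\ref{thm:tight} also covers radii that are entrywise comparable to such matrices.
\item For arbitrary radii that pass the test, a prescribed entry of $X$ is enclosed at cubic cost with an excess of second order in the radii (Theorem~\ref{thm:entry}).
\end{itemize}
We know of no earlier cubic method that covers all nonsingular midpoints, or that has a priori guarantees of this kind.

Several ingredients are classical: polynomial formulas for the Sylvester equation \cite{Jam}, multiplication modulo a polynomial of degree $d$ with $2d-1$ products \cite{FZ,Win}, the Gram identity for Khatri--Rao products \cite{KB}, and the residual form of Krawczyk's operator \cite{Rum}. We combine them so that the interval data are never transformed. Instead we compute exactly the norms with which $L^{-1}$ acts on the perturbations.

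\subsubsection*{Notation.}
The field $\K$ is $\mathbb R$ or $\mathbb C$. An interval matrix ${\bf A}=\langle A^c,A^\Delta\rangle$ consists of all $A$ over $\K$ with $|A-A^c|\le A^\Delta$ entrywise, so complex intervals are disks. The Hadamard product is $\circ$, the matrix units are $E_{ij}$, and $\Diag$ forms a diagonal or block diagonal matrix. We write $\|X\|$ for the Frobenius norm, $\|X\|_2$ for the spectral norm, and $\|X\|_\Sigma=\sum_{i,j}|X_{ij}|$. The norms and the rank of a linear map between matrix spaces are those of its matrix with respect to the matrix units. We count arithmetic operations, comparisons and square roots, each exact and of unit cost. By $\omega>2$ we denote any exponent such that matrices of order $N$ can be multiplied in $O(N^\omega)$ operations, and $\widetilde O$ hides logarithmic factors.

Section~\ref{sec2} develops the method and proves the guarantees. Section~\ref{sec3} compares it with that of \cite{DH} on two examples, and Section~\ref{sec4} concludes.

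\section{Enclosing the united solution set without diagonalization}\label{sec2}

\subsection{The united solution set and operators in Hadamard form}
We call $\delta=(\delta A,\delta B,\delta C,\delta D,\delta F)$ \emph{admissible} if $|\delta G|\le G^\Delta$ for each $G\in\{A,B,C,D,F\}$. Let
\[
L_\delta(X)=(A^c+\delta A)X(B^c+\delta B)+(C^c+\delta C)X(D^c+\delta D),\qquad L=L_0 .
\]
The united solution set of (\ref{eq:int}) is
\[
\Xi=\{X\in\K^{m\times n}: L_\delta(X)=F^c+\delta F\text{ for some admissible }\delta\}.
\]
We shall repeatedly use the expansion
\begin{equation}\label{eq:six}
(L_\delta-L)(X)=\delta A\,XB^c+A^cX\,\delta B+\delta A\,X\,\delta B+\delta C\,XD^c+C^cX\,\delta D+\delta C\,X\,\delta D .
\end{equation}

\begin{definition}
A linear map $\Phi\colon\K^{p\times q}\to\K^{m\times n}$ is given in \emph{Hadamard form of order $s$} if
\begin{equation}\label{eq:had}
\Phi(Z)=U_1\bigl(\Omega\circ(U_2ZV_2)\bigr)V_1
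\end{equation}
with given matrices of compatible sizes, where $\Omega$ has at most $s$ rows and at most $s$ columns.
\end{definition}

The preconditioner of \cite{DH} is the case where $U_2=U_1^{-1}$ and $V_1=V_2^{-1}$ come from eigenvector matrices. We allow rectangular factors.

The identity has the form (\ref{eq:had}) with $\Omega$ a matrix of ones. The map $Z\mapsto\Phi(PZQ)$ has this form with $U_2P$ and $QV_2$ in place of $U_2$ and $V_2$. A sum of two such maps has it as well: concatenate the corresponding factors and take $\Diag(\Omega,\Omega')$. In particular, if $R$ has a Hadamard form of order $O(N)$, then so does $I-RL$.

Throughout, $S$ denotes the index set of a row, of a column, or of the whole of an $m\times n$ matrix. We put
\[
\|X\|_S^2=\sum_{(i,j)\in S}|X_{ij}|^2,\qquad \|\Phi\|_S^2=\sum_{k,l}\|\Phi(E_{kl})\|_S^2,
\]
and we omit the subscript when $S$ is the whole index set. The Cauchy--Schwarz inequality gives
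\begin{equation}\label{eq:cs}
\|\Phi(Z)\|_S\le\|\Phi\|_S\,\|Z\| .
\end{equation}

\begin{lemma}\label{lem:gram}
If $\Phi$ is given by (\ref{eq:had}) and $p,q,s=O(N)$, then all the numbers $\|\Phi\|_S$ can be computed with a bounded number of matrix products of order $O(N)$ and $O(N^2)$ further operations.
\end{lemma}

\begin{proof}
We have $\Phi(E_{kl})_{ij}=\sum_{a,b}(U_1)_{ia}(U_2)_{ak}\Omega_{ab}(V_2)_{lb}(V_1)_{bj}$. Multiply this by its conjugate, with summation indices $a',b'$, and sum over $j,k,l$. The result is
\[
\sum_{a,a',b,b'}(U_1)_{ia}\overline{(U_1)_{ia'}}\,(U_2U_2^*)_{aa'}\,\Omega_{ab}\overline{\Omega_{a'b'}}\,(V_2^\top\overline{V_2})_{bb'}(V_1V_1^*)_{bb'} .
\]
Hence, when $S$ is row $i$, the number $\|\Phi\|_S^2$ is the $i$th diagonal entry of
\begin{equation}\label{eq:gram}
U_1\Bigl[(U_2U_2^*)\circ\Bigl(\Omega\bigl[(V_2^\top\overline{V_2})\circ(V_1V_1^*)\bigr]\Omega^*\Bigr)\Bigr]U_1^* .
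\end{equation}
The trace of this matrix is $\|\Phi\|^2$. For the columns, apply the same formula to $\Phi(Z)^\top=V_1^\top\bigl(\Omega^\top\circ(V_2^\top Z^\top U_2^\top)\bigr)U_1^\top$.
\end{proof}

\subsection{The inverse of the midpoint operator}
We now show that $L^{-1}$ always has a Hadamard form of small order. We use the following result.

\begin{theorem}[Storjohann \cite{Sto}]\label{thm:frob}
Given $T\in\K^{m\times m}$, a deterministic algorithm computes in $\widetilde O(m^\omega)$ field operations a nonsingular $J$ and monic polynomials $\varphi_1,\dots,\varphi_s$ such that $T=J\Diag(C_1,\dots,C_s)J^{-1}$, where $C_r$ is the companion matrix of $\varphi_r$.
\end{theorem}

With Strassen's exponent this cost is $O(m^3)$. We regard $C_r$ as multiplication by $x$ modulo $\varphi_r$ in the monomial basis. The next lemma replaces diagonalization, and it holds for every matrix.

\begin{lemma}\label{lem:frame}
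Given $T\in\K^{m\times m}$, one can compute in $O(m^3)$ operations its characteristic polynomial, an integer $M\le2m-1$, matrices $U_1\in\K^{m\times M}$ and $U_2\in\K^{M\times m}$, and vectors $\gamma_a\in\K^M$ such that
\[
T^a=U_1\Diag(\gamma_a)U_2,\qquad a=0,\dots,m-1 .
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:frob}. The characteristic polynomial is $\prod_r\varphi_r$. Fix $r$, let $d=\deg\varphi_r$, and identify $\K^d$ with the polynomials of degree less than $d$. Let $\mathcal E_r\in\K^{(2d-1)\times d}$ evaluate such a polynomial at $1,\dots,2d-1$. Let $\mathcal I_r\in\K^{d\times(2d-1)}$ interpolate values at these points by a polynomial of degree at most $2d-2$ and reduce it modulo $\varphi_r$.

Put $g_{ra}=x^a\bmod\varphi_r$. For $w\in\K^d$ the product $g_{ra}w$ has degree at most $2d-2$, and its values are $(\mathcal E_rg_{ra})\circ(\mathcal E_rw)$. Therefore
\[
C_r^a=\mathcal I_r\Diag(\mathcal E_rg_{ra})\,\mathcal E_r .
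\]
Take $U_1=J\Diag(\mathcal I_1,\dots,\mathcal I_s)$ and $U_2=\Diag(\mathcal E_1,\dots,\mathcal E_s)J^{-1}$, and form $\gamma_a$ by stacking the vectors $\mathcal E_rg_{ra}$. Then $M=2m-s$.

For each block we need one Vandermonde inversion of order $2d-1$, $O(md)$ operations for the remainders of the powers of $x$, and matrix products of cost $O(md^2)$. Since the degrees add up to $m$, the total is $O(m^3)$.
\end{proof}

\begin{theorem}\label{thm:inv}
For arbitrary $A^c,B^c,C^c,D^c$, a deterministic algorithm with $O(m^3+n^3)$ operations decides whether $L$ is nonsingular. If it is, the algorithm returns $L^{-1}$ in Hadamard form with $\Omega$ of size at most $(2m-1)\times(2n-1)$.
\end{theorem}

\begin{proof}
First we look for $t\in\{0,\dots,m+n\}$ such that $H_1=A^c+tC^c$ and $H_2=D^c-tB^c$ are both nonsingular. After reduction of the two pairs to Hessenberg--triangular form \cite[Section 7.7]{GVL}, which costs $O(m^3+n^3)$, each $t$ is tested in $O(m^2+n^2)$ operations.

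If no $t$ works, then one of the polynomials $\det(A^c+tC^c)$ and $\det(D^c-tB^c)$ vanishes identically, because their product has degree at most $m+n$. In that case $L$ is singular. Indeed, let $a_i,c_i$ and $b_j,d_j$ be the diagonal entries of complex generalized Schur forms of the two pairs. Then $|\det L|=\prod_{i,j}|a_ib_j+c_id_j|$, and either $a_i=c_i=0$ for some $i$ or $b_j=d_j=0$ for some $j$.

Given $t$, put $T_1=H_1^{-1}C^c$ and $T_2=B^cH_2^{-1}$. Then
\begin{equation}\label{eq:red}
L(X)=H_1(T_1X+XT_2)H_2 .
\end{equation}
Apply Lemma~\ref{lem:frame} to write $T_1^a=U_1\Diag(\gamma_a)U_2$ for $a<m$ and $T_2^b=V_2\Diag(\gamma'_b)V_1$ for $b<n$. Let $p(x)$ and $q(y)=\sum_bq_by^b$ be the characteristic polynomials of $T_1$ and $T_2$. The polynomial
\[
h(x,y)=\frac{q(-x)-q(y)}{x+y}=\sum_{b<n}h_b(x)y^b
\]
satisfies $h_{n-1}=-1$, $h_{b-1}=-q_b-xh_b$ for $1\le b<n$, and $q(-x)=q_0+xh_0$. So all $h_b$ and $q(-x)$ can be computed modulo $p$ in $O(mn)$ operations.

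Form the $m\times m$ matrix of multiplication by $q(-x)$ modulo $p$, which takes $O(m^2)$ operations. It is singular exactly when $T_1$ and $-T_2$ have a common eigenvalue, that is, by (\ref{eq:red}), exactly when $L$ is singular. Otherwise we apply its inverse to each $h_b$. This gives $f(x,y)=\sum_{a<m,\,b<n}f_{ab}x^ay^b$ with
\[
(x+y)f(x,y)\equiv1\pmod{p(x),\,q(y)} .
\]
Substitute for $x$ and $y$ the commuting maps $X\mapsto T_1X$ and $X\mapsto XT_2$. By the Cayley--Hamilton theorem, the solution of $T_1X+XT_2=Z$ is
\[
\sum_{a,b}f_{ab}T_1^aZT_2^b=U_1\bigl(\Omega\circ(U_2ZV_2)\bigr)V_1,\qquad \Omega=\sum_{a,b}f_{ab}\gamma_a\gamma_b'^{\top}.
\]
Here $\Omega=[\gamma_0,\dots,\gamma_{m-1}]\,(f_{ab})\,[\gamma_0',\dots,\gamma_{n-1}']^\top$ is a product of three matrices. By (\ref{eq:red}), replacing $U_2$ by $U_2H_1^{-1}$ and $V_2$ by $H_2^{-1}V_2$ gives $L^{-1}$. Every step costs $O(N^3)=O(m^3+n^3)$.
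\end{proof}

Together with Lemma~\ref{lem:gram}, this gives a guaranteed two-sided bound on the separation, that is, on the smallest singular value of $L$.

\begin{corollary}
If $L$ is nonsingular, the Frobenius norm $\|L^{-1}\|$ can be computed exactly in $O(m^3+n^3)$ operations. It satisfies $\|L^{-1}\|^{-1}\le\sigma_{\min}(L)\le\sqrt{mn}\,\|L^{-1}\|^{-1}$.
\end{corollary}

\subsection{A Krawczyk type method for enclosing the solution set}
Let $R$ be a linear operator on $\K^{m\times n}$ and let $\tilde X\in\K^{m\times n}$. They serve as approximations to $L^{-1}$ and $L^{-1}(F^c)$. For $P\in\K^{m\times p}$ and $Q\in\K^{q\times n}$ define
\[
\nu_S(P,Q)=\|Z\mapsto R(PZQ)\|_S .
\]

We attach two kinds of diagonal matrices to the radii. The diagonals of $\hat A$ and $\hat C$ hold the Euclidean norms of the rows of $A^\Delta$ and $C^\Delta$. The diagonals of $\hat B$ and $\hat D$ hold the Euclidean norms of the columns of $B^\Delta$ and $D^\Delta$. Next, for $G\in\{A,B,C,D,F\}$, let $P_G$ and $Q_G$ be diagonal with
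\[
(P_G)_{kk}=\max_lG^\Delta_{kl},\qquad (Q_G)_{ll}=\max_k\,G^\Delta_{kl}/(P_G)_{kk},
\]
where $0/0=0$. Then $G^\Delta_{kl}\le(P_G)_{kk}(Q_G)_{ll}$. Define
\begin{align*}
\kappa_S^{AB}&=\sqrt m\,\nu_S(\hat A,B^c)+\sqrt n\,\nu_S(A^c,\hat B)+\sqrt{mn}\,\nu_S(\hat A,\hat B),\\
\beta_S^{AB}&=m\,\nu_S(P_A,Q_A\tilde XB^c)+n\,\nu_S(A^c\tilde XP_B,Q_B)+\sqrt{mn}\,\|Q_A\tilde XP_B\|_\Sigma\,\nu_S(P_A,Q_B),
\end{align*}
and define $\kappa_S^{CD}$ and $\beta_S^{CD}$ in the same way from $C,D$. Finally, put
\begin{align}
\kappa_S&=\|I-RL\|_S+\kappa_S^{AB}+\kappa_S^{CD},\label{eq:kappa}\\
\beta_S&=\|R(F^c-L(\tilde X))\|_S+\sqrt{mn}\,\nu_S(P_F,Q_F)+\beta_S^{AB}+\beta_S^{CD}.\label{eq:beta}
\end{align}
The residual of an instance is
\begin{equation}\label{eq:res}
r_\delta=F^c+\delta F-L_\delta(\tilde X)=r_0+\delta F-(L_\delta-L)(\tilde X).
\end{equation}

\begin{lemma}\label{lem:bounds}
For every admissible $\delta$, every $S$ and every $X$,
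\[
\|(I-RL_\delta)(X)\|_S\le\kappa_S\|X\|,\qquad \|R(r_\delta)\|_S\le\beta_S .
\]
\end{lemma}

\begin{proof}
Write $\delta A=\hat AZ_A$ and $\delta B=Z_B\hat B$, where the rows of $Z_A$ and the columns of $Z_B$ have norm at most one. Then $\|Z_A\|_2\le\sqrt m$ and $\|Z_B\|_2\le\sqrt n$. The first three terms of (\ref{eq:six}) are
\[
\hat A(Z_AX)B^c,\qquad A^c(XZ_B)\hat B,\qquad \hat A(Z_AXZ_B)\hat B .
\]
By (\ref{eq:cs}), their images under $R$ contribute at most $\kappa_S^{AB}\|X\|$. The other three terms are treated in the same way. Since $I-RL_\delta=(I-RL)-R(L_\delta-L)$, the first inequality follows.

For the second, write $\delta G=P_GW_GQ_G$, where the entries of $W_G$ have modulus at most one. Then $\|W_F\|\le\sqrt{mn}$, $\|W_A\|\le m$ and $\|W_B\|\le n$. With $Y=Q_A\tilde XP_B$, the first three terms of (\ref{eq:six}) at $\tilde X$ are
\[
P_AW_A(Q_A\tilde XB^c),\qquad (A^c\tilde XP_B)W_BQ_B,\qquad P_A(W_AYW_B)Q_B .
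\]
Each entry of $W_AYW_B$ has modulus at most $\|Y\|_\Sigma$, so $\|W_AYW_B\|\le\sqrt{mn}\,\|Y\|_\Sigma$. The terms with $C,D$ are analogous. Now apply (\ref{eq:cs}) to each term of (\ref{eq:res}) that depends on $\delta$.
\end{proof}

\begin{theorem}\label{thm:enc}
Let $R$ and $\tilde X$ be arbitrary, and suppose that $\kappa<1$. Put
\begin{equation}\label{eq:box}
\hat\varrho=\frac{\beta}{1-\kappa},\qquad w_S=\beta_S+\kappa_S\hat\varrho,\qquad Z^\Delta_{ij}=\min\{w_{\text{\rm row }i},\,w_{\text{\rm column }j}\}.
\end{equation}
Then every instance of (\ref{eq:int}) has a unique solution, every $X\in\Xi$ satisfies $\|X-\tilde X\|\le\hat\varrho$, and
\[
\Xi\subseteq{\bf Z}:=\langle\tilde X,Z^\Delta\rangle .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounds}, $\|I-RL_\delta\|_2\le\kappa<1$. So $RL_\delta$ is nonsingular, and hence so is $L_\delta$. The solution $X_\delta$ of the instance $\delta$ satisfies $L_\delta(X_\delta-\tilde X)=r_\delta$, and therefore
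\begin{equation}\label{eq:fix}
X_\delta-\tilde X=R(r_\delta)+(I-RL_\delta)(X_\delta-\tilde X).
\end{equation}
Taking norms gives $\|X_\delta-\tilde X\|\le\beta+\kappa\|X_\delta-\tilde X\|$, that is, $\|X_\delta-\tilde X\|\le\hat\varrho$. Taking $\|\cdot\|_S$ in (\ref{eq:fix}) then gives $\|X_\delta-\tilde X\|_S\le w_S$. An entry is bounded by the norm of its row and by the norm of its column.
\end{proof}

Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Enclosure of the united solution set of (\ref{eq:int})}\label{alg}
\begin{algorithmic}[1]
\Require Interval matrices ${\bf A},{\bf C}$ of order $m$, ${\bf B},{\bf D}$ of order $n$, and ${\bf F}$ of size $m\times n$.
\Ensure An interval matrix ${\bf Z}\supseteq\Xi$, or one of the reports ``singular midpoint'' and ``not verified''.
\State Run the algorithm of Theorem~\ref{thm:inv}. If $L$ is singular, report this and stop.
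\State Put $R=L^{-1}$, in Hadamard form, and $\tilde X=R(F^c)$.
\State Compute $\kappa_S$ and $\beta_S$ for all $S$ from (\ref{eq:kappa}) and (\ref{eq:beta}), using Lemma~\ref{lem:gram}.
\If{$\kappa<1$}
\State Output ${\bf Z}$ from (\ref{eq:box}).
\Else
\State Report ``not verified''.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cost}
Algorithm~\ref{alg} takes $O(m^3+n^3)$ operations on every input. For inputs with nonsingular $L$, it can be implemented with $\widetilde O(N^\omega)$ operations.
\end{theorem}

\begin{proof}
Line 1 is covered by Theorem~\ref{thm:inv}. The other lines need a bounded number of matrix products of order $O(N)$, a bounded number of applications of Lemma~\ref{lem:gram}, and $O(N^2)$ further operations. This proves the first claim.

For the second, note that apart from the choice of $t$, line 1 consists of two Frobenius forms, matrix products, inversions, one singularity test and $O(N^2)$ further operations. The work on a block of degree $d$ in Lemma~\ref{lem:frame} is $O(Nd^{\omega-1})$, so all of this costs $\widetilde O(N^\omega)$. If $L$ is nonsingular, then $A^c+tC^c$ and $D^c-tB^c$ are nonsingular polynomial matrices of degree at most one. The determinant of such a matrix can be computed deterministically in $\widetilde O(N^\omega)$ operations \cite[Theorem 1.1]{LNZ}. Evaluating the two determinants at $0,\dots,m+n$ yields $t$.
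\end{proof}

\begin{remark}\label{rem:fp}
We make no claim about the numerical stability of the Frobenius form. The validity of the enclosure does not depend on it. Theorem~\ref{thm:enc} holds for any $R$, and it remains true if $\kappa_S$ and $\beta_S$ are replaced by upper bounds. One may therefore take any approximate inverse in Hadamard form of order $O(N)$, for instance one built from floating point generalized eigenvectors, and evaluate (\ref{eq:gram}) with outward rounding at cubic cost. The two theorems of the next subsection are also stated for general $R$. Ill-conditioned factors affect only the accuracy of $R$ and the rounding errors, and they do not multiply the radii of the data.
\end{remark}

\subsection{Success and overestimation of the method}
For nonsingular $L$, the relative size of the perturbations is
\[
\eta=\max_{\delta\text{ admissible}}\|L^{-1}(L_\delta-L)\|_2 .
\]
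It is at most the spectral norm of $|(Q^c)^{-1}|\,Q^\Delta$, the matrix that governs Krawczyk's method for (\ref{eq:kron}) in midpoint--radius arithmetic. For $R=L^{-1}$, Lemma~\ref{lem:bounds} gives $\eta\le\kappa$. We now prove a converse.

We use the following elementary fact. If $\xi_i$ are orthonormal random variables and $M_i$ are fixed matrices, then
\begin{equation}\label{eq:orth}
\E\Bigl\|\sum_i\xi_iM_i\Bigr\|^2=\sum_i\|M_i\|^2 .
\end{equation}
Independent uniform signs are orthonormal, and so are the products $\sigma_i\tau_j$ for two independent families of such signs. Randomness occurs only in the proofs.

\begin{theorem}\label{thm:succ}
Let $L$ be nonsingular, let $\varepsilon=\|I-RL\|$, and let $k$ be the largest of the ranks of $A^\Delta,B^\Delta,C^\Delta,D^\Delta$. Then
\[
\kappa\le\varepsilon+6k\sqrt{mn}\,(1+\varepsilon)\,\eta .
\]
In particular, Algorithm~\ref{alg} succeeds with $\kappa\le1/2$ whenever $12k\sqrt{mn}\,\eta\le1$, and hence whenever $\eta\le1/(12N^2)$.
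\end{theorem}

\begin{proof}
Put $\eta'=(1+\varepsilon)\eta$. Since $R=(RL)L^{-1}$, we have $\|R(L_\delta-L)\|_2\le\eta'$ for all admissible $\delta$. For sign vectors $\sigma\in\{\pm1\}^m$ and $\tau\in\{\pm1\}^n$, take $\delta A=\Diag(\sigma)A^\Delta$ and $\delta B=B^\Delta\Diag(\tau)$, and consider
\[
\Phi_1(X)=R(\delta A\,XB^c),\qquad\Phi_2(X)=R(A^cX\,\delta B),\qquad\Phi_3(X)=R(\delta A\,X\,\delta B).
\]
The maps $\Phi_1$ and $\Phi_2$ equal $R(L_\delta-L)$ when $\delta A$, respectively $\delta B$, is the only nonzero perturbation. The map $\Phi_3$ is the mean of $R(L_\delta-L)$ over the two choices $\pm(\delta A,\delta B,0,0,0)$. Hence $\|\Phi_i\|_2\le\eta'$ for $i=1,2,3$. The ranks of these maps are at most $kn$, $km$ and $k^2$, respectively.

Now let the signs be independent and uniform. We have
\[
\Phi_1(E_{lj})=\sum_i\sigma_iA^\Delta_{il}\,R(E_{ij}B^c),\qquad
\Phi_3(E_{ll'})=\sum_{i,j}\sigma_i\tau_jA^\Delta_{il}B^\Delta_{l'j}\,R(E_{ij}).
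\]
Apply (\ref{eq:orth}) and sum over all matrix units. This gives $\E\|\Phi_1\|^2=\nu(\hat A,B^c)^2$ and $\E\|\Phi_3\|^2=\nu(\hat A,\hat B)^2$. By symmetry, $\E\|\Phi_2\|^2=\nu(A^c,\hat B)^2$. Since $\|\Phi\|^2\le\rank(\Phi)\|\Phi\|_2^2$, we obtain
\[
\nu(\hat A,B^c)\le\sqrt{kn}\,\eta',\qquad\nu(A^c,\hat B)\le\sqrt{km}\,\eta',\qquad\nu(\hat A,\hat B)\le k\eta' .
\]
Thus $\kappa^{AB}\le3k\sqrt{mn}\,\eta'$, and the same bound holds for $\kappa^{CD}$. In Algorithm~\ref{alg} we have $\varepsilon=0$, and always $k\sqrt{mn}\le N^2$.
\end{proof}

Theorem~\ref{thm:succ} holds for all radii. To compare the enclosure with $\Xi$ itself, we need a condition on their pattern.

\begin{definition}
The radii are \emph{$\theta$-balanced}, where $\theta\ge1$, if $(P_G)_{kk}(Q_G)_{ll}\le\theta G^\Delta_{kl}$ for all $G\in\{A,B,C,D,F\}$ and all $k,l$.
\end{definition}

A radius matrix of rank at most one satisfies this condition with $\theta=1$. This includes point matrices and uniform tolerances with any scaling of rows and columns. A positive radius matrix satisfies it with $\theta$ equal to the ratio of its largest entry to its smallest.

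\begin{theorem}\label{thm:tight}
Let the radii be $\theta$-balanced, let $\kappa\le1/2$, and put $\varrho=\max_{X\in\Xi}\|X-\tilde X\|$. Then
\[
\varrho\le\hat\varrho\le30\,\theta^2N^{3/2}\varrho .
\]
If moreover $\tilde X\in\Xi$, as in Algorithm~\ref{alg}, then every interval matrix ${\bf Y}\supseteq\Xi$ satisfies
\[
\|Z^\Delta\|\le60\,\theta^2N^2\,\|Y^\Delta\| .
\]
\end{theorem}

\begin{proof}
The lower bound on $\hat\varrho$ is Theorem~\ref{thm:enc}. Put $\varrho'=(1+\kappa)\varrho$ and $\mu=\min\{m,n\}$. By (\ref{eq:fix}), $\|R(r_\delta)\|\le\varrho'$ for every admissible $\delta$, including $\delta=0$.

If $\delta F$, $\delta A$ or $\delta B$ is the only nonzero perturbation, then $(r_\delta-r_{-\delta})/2$ equals $\delta F$, $-\delta A\,\tilde XB^c$ or $-A^c\tilde X\,\delta B$, respectively. The mean of $s_1s_2\,r_{(s_1\delta A,s_2\delta B,0,0,0)}$ over $s_1,s_2\in\{\pm1\}$ equals $-\delta A\,\tilde X\,\delta B$. Therefore, for all admissible perturbations,
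\begin{equation}\label{eq:four}
\|R(\delta F)\|,\quad\|R(\delta A\,\tilde XB^c)\|,\quad\|R(A^c\tilde X\,\delta B)\|,\quad\|R(\delta A\,\tilde X\,\delta B)\|\ \le\ \varrho' .
\end{equation}
Because the radii are balanced, $\delta G=\theta^{-1}P_GWQ_G$ is admissible whenever the entries of $W$ have modulus at most one. Take for $W$ a matrix of independent uniform signs. Then (\ref{eq:orth}) and (\ref{eq:four}) give
\[
\nu(P_F,Q_F),\quad\nu(P_A,Q_A\tilde XB^c),\quad\nu(A^c\tilde XP_B,Q_B)\ \le\ \theta\varrho' .
\]

For the bilinear term let $Y_0=Q_A\tilde XP_B$. We claim that there are $u\in\K^m$ and $v\in\K^n$, with entries of modulus one, such that
\begin{equation}\label{eq:kh}
|u^\top Y_0v|\ge\|Y_0\|_\Sigma/\sqrt{3\mu}.
\end{equation}
This is Littlewood's classical argument. By transposition we may assume $n=\mu$. Let $v$ have independent uniform signs, let $y$ be a row of $Y_0$, and put $\xi=yv$. Then $\E|\xi|^2=\|y\|^2$ and $\E|\xi|^4\le3\|y\|^4$. H\"older's inequality $\E|\xi|^2\le(\E|\xi|)^{2/3}(\E|\xi|^4)^{1/3}$ gives $\E|\xi|\ge\|y\|/\sqrt3\ge\|y\|_\Sigma/\sqrt{3n}$. Summing over the rows, we find $v$ with $\|Y_0v\|_\Sigma\ge\|Y_0\|_\Sigma/\sqrt{3n}$. Choosing $u$ to cancel the phases of $Y_0v$ proves (\ref{eq:kh}).

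Now take $\delta A=\theta^{-1}P_A\sigma u^\top Q_A$ and $\delta B=\theta^{-1}P_Bv\tau^\top Q_B$ with random sign vectors $\sigma,\tau$. Then $\delta A\,\tilde X\,\delta B=\theta^{-2}(u^\top Y_0v)\,P_A\sigma\tau^\top Q_B$. By (\ref{eq:orth}), (\ref{eq:four}) and (\ref{eq:kh}),
\[
\|Y_0\|_\Sigma\,\nu(P_A,Q_B)\le\sqrt{3\mu}\,\theta^2\varrho' .
\]
The same estimates hold for $C,D$. Inserting them all in (\ref{eq:beta}) gives
\[
\beta\le\Bigl(1+\theta\bigl(\sqrt{mn}+2m+2n\bigr)+2\theta^2\sqrt{3mn\mu}\Bigr)\varrho'\le10\,\theta^2N^{3/2}\varrho' .
\]
Since $(1+\kappa)/(1-\kappa)\le3$, the upper bound on $\hat\varrho$ follows.

It remains to treat ${\bf Z}$. The number $w_S$ is a nonnegative combination, with coefficients independent of $S$, of quantities of the form $\|\cdot\|_S$. For each of these, the squares over all rows add up to the square of the full norm. Minkowski's inequality gives
\[
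\sum_iw_{\text{row }i}^2\le(\beta+\kappa\hat\varrho)^2=\hat\varrho^{\,2},
\]
and likewise for the columns. Hence $\|Z^\Delta\|\le\sqrt\mu\,\hat\varrho$. Finally, if $\tilde X\in\Xi\subseteq{\bf Y}$, then $|X-\tilde X|\le2Y^\Delta$ for all $X\in\Xi$, so $\varrho\le2\|Y^\Delta\|$.
\end{proof}

\subsection{Sharper enclosures for prescribed entries}
Once Algorithm~\ref{alg} has succeeded, the polynomial factor can be moved into a second order term for any prescribed linear function of $X$. No condition on the pattern of the radii is needed. We use the usual first order expansion (compare \cite{Hig,Rum}). What the preceding subsections add is a rigorous bound on its remainder at cubic cost.

Write $\langle\!\langle G,X\rangle\!\rangle=\sum_{i,j}G_{ij}X_{ij}$, and fix $G\in\K^{m\times n}$. The choice $G=E_{ij}$ selects an entry. With $L^{-1}$ in the form (\ref{eq:had}), the matrix
\[
Y=U_2^\top\bigl(\Omega\circ(U_1^\top GV_1^\top)\bigr)V_2^\top
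\]
satisfies $\langle\!\langle G,L^{-1}(Z)\rangle\!\rangle=\langle\!\langle Y,Z\rangle\!\rangle$ for all $Z$. With $\tilde X=L^{-1}(F^c)$, define
\begin{align*}
\ell={}&\langle\!\langle|Y|,F^\Delta\rangle\!\rangle+\langle\!\langle|Y(\tilde XB^c)^\top|,A^\Delta\rangle\!\rangle+\langle\!\langle|(A^c\tilde X)^\top Y|,B^\Delta\rangle\!\rangle\\
&+\langle\!\langle|Y(\tilde XD^c)^\top|,C^\Delta\rangle\!\rangle+\langle\!\langle|(C^c\tilde X)^\top Y|,D^\Delta\rangle\!\rangle,\\
e={}&\langle\!\langle|Y|,\,A^\Delta|\tilde X|B^\Delta+C^\Delta|\tilde X|D^\Delta\rangle\!\rangle+\kappa\hat\varrho\,\|G\| .
\end{align*}
Both numbers are computed in $O(m^3+n^3)$ operations.

\begin{theorem}\label{thm:entry}
Suppose that Algorithm~\ref{alg} succeeds. Then the interval with midpoint $\langle\!\langle G,\tilde X\rangle\!\rangle$ and radius $\ell+e$ contains $\{\langle\!\langle G,X\rangle\!\rangle:X\in\Xi\}$, and every interval containing this set has radius at least $\ell-e$. If all radii of the data are multiplied by $t\in(0,1]$, then the algorithm still succeeds, $\ell$ becomes $t\ell$, and $e$ becomes at most $t^2e$.
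\end{theorem}

\begin{proof}
Here $R=L^{-1}$ and $r_0=0$. By (\ref{eq:six}), (\ref{eq:res}) and (\ref{eq:fix}),
\[
\langle\!\langle G,X_\delta-\tilde X\rangle\!\rangle=\lambda(\delta)-\langle\!\langle Y,\delta A\,\tilde X\,\delta B+\delta C\,\tilde X\,\delta D\rangle\!\rangle+\langle\!\langle G,(I-RL_\delta)(X_\delta-\tilde X)\rangle\!\rangle,
\]
where
\[
\lambda(\delta)=\langle\!\langle Y,\ \delta F-\delta A\,\tilde XB^c-A^c\tilde X\,\delta B-\delta C\,\tilde XD^c-C^c\tilde X\,\delta D\rangle\!\rangle .
\]
By Lemma~\ref{lem:bounds} and Theorem~\ref{thm:enc}, the last two terms together have modulus at most $e$. The function $\lambda$ is linear in the entries of $\delta$, which vary independently. Its maximal modulus is therefore $\ell$, and it takes both values $\ell$ and $-\ell$. This proves the inclusion. It also gives two points of the set at distance at least $2\ell-2e$, which proves the lower bound.

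Under the scaling, $\hat A,\hat B,\hat C,\hat D$ and the matrices $P_A,\dots,P_F$ are multiplied by $t$, while $Q_A,\dots,Q_F$ do not change. So $\kappa$, $\beta$ and $\hat\varrho$ are each multiplied by at most $t$, and the last claim follows.
\end{proof}

\section{Examples}\label{sec3}
The following two examples are worked out analytically. The first shows an exponential gain over the method of \cite{DH}, and the second shows where that method remains sharper.

\begin{example}\label{ex1}
Let $m=n$ be odd, and let $J$ have ones on the superdiagonal and zeros elsewhere. Consider ${\bf A}X+X{\bf D}={\bf F}$ with
\[
A^c=D^c=2I+J+\tfrac14J^\top
\]
and with all entries of $A^\Delta$ and $D^\Delta$ equal to $r$. The midpoint is a tridiagonal matrix of convection--diffusion type. It is diagonally similar to $2I+(J+J^\top)/2$, so its eigenvalues $\lambda_p=2+\cos(p\pi/(n+1))$ are simple and the hypotheses of \cite{DH} hold.

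Let $U$ be an eigenvector matrix of $A^c$, and let $A_{\rm tr}^\Delta$ be the radius of an enclosure of $U^{-1}{\bf A}U$. The test of \cite[Theorem 2.4]{DH} can be passed only if some $X^\Delta\ge0$ satisfies
\[
(A_{\rm tr}^\Delta X^\Delta)_{pq}<|\lambda_p+\lambda_q|\,X^\Delta_{pq}\qquad\text{for all }p,q.
\]
For $p=q=(n+1)/2$ we have $\lambda_p=2$, so this forces $(A_{\rm tr}^\Delta)_{pp}<4$. The right and left eigenvectors for $\lambda_p$ are $u_k=2^{-k}\sin(k\pi/2)$ and $v_k=2^k\sin(k\pi/2)$, with $v^\top u=(n+1)/2$. Hence
\[
(A_{\rm tr}^\Delta)_{pp}\ge r\,\frac{\|u\|_\Sigma\|v\|_\Sigma}{|v^\top u|}\ge\frac{r\,2^n}{n+1}.
\]
So that test fails, even in exact arithmetic, for every $r\ge4(n+1)2^{-n}$.

On the other hand, $\|J+J^\top/4\|_2\le5/4$ gives $\|L^{-1}\|_2\le2/3$, and so $\|L^{-1}\|\le2n/3$. Since $\hat A=\hat D=r\sqrt n\,I$ and $\hat B=\hat C=0$, we get $\kappa=2nr\|L^{-1}\|\le4n^2r/3$. Thus Algorithm~\ref{alg} succeeds with $\kappa\le1/2$ for every $r\le3/(8n^2)$.

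For $n=101$, the earlier test fails for all $r\ge1.7\cdot10^{-28}$, while the new one succeeds for all $r\le3.6\cdot10^{-5}$. If the term $J^\top/4$ is deleted, the midpoint becomes a single Jordan block. The earlier theorem then no longer applies, and our bound on $\kappa$ still holds.
\end{example}

\begin{example}\label{ex2}
Let $m=n$ and consider the equation $X={\bf F}$ with all radii equal to $r$. The exact hull has radii $r$, and the method of \cite{DH} recovers it up to its inflation step. Algorithm~\ref{alg} returns radii $n^{3/2}r$, while Theorem~\ref{thm:entry} returns the exact radius of any prescribed entry. So a polynomial factor in Theorem~\ref{thm:tight} does occur. When both methods succeed, their enclosures can be intersected, and the total cost stays cubic.
\end{example}

\section{Conclusion}\label{sec4}
The inverse of every nonsingular generalized Sylvester operator has a Hadamard form of order less than $2N$, and this form gives its weighted Frobenius norms exactly at cubic cost. From this we obtained a cubic verification method for (\ref{eq:int}) that needs neither commuting nor diagonalizable midpoints. It succeeds whenever $\eta\le1/(12N^2)$, and for $\theta$-balanced radii it then overestimates by a factor $O(\theta^2N^2)$. Whenever it succeeds, prescribed entries can be enclosed with second order excess.

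The operation counts refer to exact arithmetic, and we have not analyzed the precision that the construction of $L^{-1}$ requires. We also leave open whether a polynomial overestimation bound for the whole interval matrix can be obtained at cubic cost for arbitrary patterns of radii.

\begin{thebibliography}{99}

\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. 23 (2023) 1959--2047.

\bibitem{Col} M. J. Colbrook, Deterministic regularisation of the nonsymmetric eigenproblem, arXiv:2611.28614 (2026).

\bibitem{DH} M. Dehghani-Madiseh, M. Hlad\'{\i}k, Efficient approaches for enclosing the united solution set of the interval generalized Sylvester matrix equations, Appl. Numer. Math. 126 (2018) 18--33. Theorem numbers refer to arXiv:1510.04853.

\bibitem{DH2} M. Dehghani-Madiseh, M. Hlad\'{\i}k, Enclosing the solution set of the parametric generalised Sylvester matrix equation $A(p)XB(p)+C(p)XD(p)=F(p)$, Int. J. Syst. Sci. 50 (2019).

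\bibitem{FZ} C. M. Fiduccia, Y. Zalcstein, Algebras having linear multiplicative complexities, J. ACM 24 (1977) 311--331.

\bibitem{FH} A. Frommer, B. Hashemi, Verified error bounds for solutions of Sylvester matrix equations, Linear Algebra Appl. 436 (2012) 405--420.

\bibitem{GVL} G. H. Golub, C. F. Van Loan, Matrix Computations, 4th ed., Johns Hopkins University Press, 2013.

\bibitem{HD} B. Hashemi, M. Dehghan, The interval Lyapunov matrix equation: analytical results and an efficient numerical technique for outer estimation of the united solution set, Math. Comput. Modelling 55 (2012) 622--633.

\bibitem{Hig} N. J. Higham, Perturbation theory and backward error for $AX-XB=C$, BIT 33 (1993) 124--136.

\bibitem{Jam} A. Jameson, Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix, SIAM J. Appl. Math. 16 (1968) 1020--1023.

\bibitem{KP} B. K{\aa}gstr\"om, P. Poromaa, LAPACK-style algorithms and software for solving the generalized Sylvester equation and estimating the separation between regular matrix pairs, ACM Trans. Math. Software 22 (1996) 78--103.

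\bibitem{KB} T. G. Kolda, B. W. Bader, Tensor decompositions and applications, SIAM Rev. 51 (2009) 455--500.

\bibitem{LNZ} G. Labahn, V. Neiger, W. Zhou, Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix, J. Complexity 42 (2017) 44--71.

\bibitem{Miy} S. Miyajima, Fast enclosure for solutions of generalized Sylvester equations, Japan J. Indust. Appl. Math. 31 (2014) 293--304.

\bibitem{Rum} S. M. Rump, Verification methods: rigorous results using floating-point arithmetic, Acta Numer. 19 (2010) 287--449.

\bibitem{Sim} V. Simoncini, Computational methods for linear matrix equations, SIAM Rev. 58 (2016) 377--441.

\bibitem{Sto} A. Storjohann, Deterministic computation of the Frobenius form, in: Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 368--377.

\bibitem{Win} S. Winograd, Some bilinear forms whose multiplicative complexity depends on the field of constants, Math. Systems Theory 10 (1977) 169--180.

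\end{thebibliography}

\end{document}
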